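\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\KL}{\mathtt{D_{KL}}}
\newcommand{\FP}{\mathtt{P}_1}
\newcommand{\SP}{\mathtt{P}_2}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
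\newcommand{\bmu}{\boldsymbol{\mu}}
\allowdisplaybreaks

\begin{document}
\title{The Rate Penalty of Universal Gaussian Quantization with Side-Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender compresses $N$ Gaussian samples into one bit stream. A receiver with side information reads a prefix of it and must reach mean squared error $\Delta$ per sample. The noise variance between the two observations is unknown to the sender and lies in a fixed interval $[\sigma_-^2,\sigma_+^2]$, where $\Delta<\sigma_-^2<\sigma_+^2$. Jha showed that the excess over the Wyner-Ziv rate can be made to vanish on the whole interval. We determine how fast, when the parties share randomness and the receiver may choose the prefix length from its data: the least worst-case excess in expected rate is $\Theta(N^{-2/3})$. With $V=\Delta/\sigma_-^2-\Delta/\sigma_+^2$, it equals
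$(3/256)^{1/3}(V\log(1/V))^{2/3}N^{-2/3}$
nats, up to a factor that tends to one when first $N\to\infty$ and then $V\to0$ with $\Delta/\sigma_-^2$ bounded away from one. This includes the high-resolution limit. The upper bound holds for every pair of vectors whose squared distance per sample lies in the interval, and neither party needs to know that distance. If the prefix length must be fixed by the noise variance alone, as in Jha's formulation, we obtain an excess of $\cO(N^{-1/2}\log^2N)$. Our codes are random tree codes and are not computationally efficient.
\end{abstract}

\section{Introduction}
Wyner and Ziv \cite{WZ,Wyner} found the least rate at which a source can be quantized for a decoder that holds side information. For a Gaussian source with conditional variance $\sigma_z^2$ given the side information, and for distortion $\Delta$, this rate is $\frac12\log(\sigma_z^2/\Delta)$. We study the universal problem in which the encoder knows only an interval containing $\sigma_z^2$. It writes one stream, and each decoder should be able to stop close to its own Wyner-Ziv (WZ) rate. We ask how close, at blocklength $N$.

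To first order there is no loss. Tian and Diggavi \cite{TD} showed this for finitely many Gaussian side informations, using nested binning. Jha \cite{Jha} treated an interval of variances with the Polar lattices of \cite{LSL}. The main theorem of \cite{Jha} states that any excess rate $\epsilon>0$ and any excess $\delta>0$ in total distortion are attained once $N$ is large. Other forms of uncertainty about the side information are studied in \cite{WK,MJST}, and \cite{Sener} gives a recent Polar construction for known statistics. The second-order analyses in \cite{WKT,LL,Zhou} concern known statistics, fixed length and the probability of excess distortion. We know of no earlier lower bound on the cost of an unknown variance.

We let the decoder decide from its data when to stop, and we measure its expected rate. A data-dependent stopping round was considered in \cite{Jha20} and set aside in \cite{Jha}. For a fixed interval above $\Delta$ that is not a single point, we prove that the optimal excess rate is $\Theta(N^{-2/3})$. For a known variance it is $\cO(N^{-1}\log^2N)$, so the penalty is due to universality. We also find the leading constant in the limit of high resolution or of a narrow interval. Outside this limit, our upper and lower constants need not agree.

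The code has $\delta=0$, works for individual vectors, and does not use $\sigma_z^2$ at the decoder. The lower bound allows the decoder to know $\sigma_z^2$, so it covers all codes in the formulation of \cite{Jha}. The proof of the main theorem in the arXiv version of \cite{Jha} ends with an excess rate of $\cO(1/N)$. That count omits the polarization gap, and our lower bound shows that no code in that formulation attains it. Within that formulation we achieve $\cO(N^{-1/2}\log^2N)$. All these improvements concern rate. Unlike the scheme of \cite{Jha}, our codes use exhaustive search.

Several ingredients are borrowed. Reading hash bits until decoding succeeds goes back to \cite{FS,Draper}, and it is known from channel coding that a stopping decoder can avoid the usual $N^{-1/2}$ loss \cite{PPV}. Our encoder is a likelihood encoder \cite{SCP}, which we analyse by size-biasing a tree as in \cite{LPP}. The reconstruction has the James-Stein form \cite{JS}. Confining a path to thin shells was suggested by the $N^{1/3}$ law for the consistent displacement of branching random walks \cite{FZ}.

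\textit{Notation.} As in \cite{Jha}, $\FP$ is the encoder and $\SP$ is the decoder. Bold letters are vectors in $\bR^N$, logarithms are natural, and $a^+=\max\{a,0\}$. The density of $\cN(\mathbf 0,v\mathbf I)$ is $\varphi_v$, and $\KL$ is the Kullback-Leibler divergence. We put
\[
n=N-2,\qquad L=N^{1/3},\qquad A=\log^2N .
\]
Unless stated otherwise, $\cO(\cdot)$, $o(\cdot)$ and $\Theta(\cdot)$ refer to $N\to\infty$ with the problem parameters fixed. A quantity is \emph{negligible} if it is $\cO(N^{-k})$ for every $k$.

\section{Preliminaries}
\paragraph{Uniform directions}
Let $\mathbf e$ be uniform on the unit sphere of $\bR^N$, $N\ge3$. Its first coordinate $\omega$ has density $\kappa_N(1-\omega^2)^{(N-3)/2}$, where $\kappa_N\sim\sqrt{N/2\pi}$, and
\begin{equation}\label{e:cap}
\prob(|\omega|>t)\le2e^{-Nt^2/2}.
\end{equation}
Newton's theorem on the potential of a sphere gives
\begin{equation}\label{e:newton}
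\bE\|\bu+\lambda\mathbf e-\by\|^{-n}=\max\{\lambda,\|\bu-\by\|\}^{-n}\le\|\bu-\by\|^{-n}.
\end{equation}

\paragraph{Poisson processes}
For a Poisson process $\Phi$ with intensity $\nu$ and a function $f\ge0$, the Mecke formula \cite[Ch.~4]{LP} states that
\[
\bE\sum_{\bu\in\Phi}f(\bu,\Phi\setminus\{\bu\})=\int\bE f(\bu,\Phi)\,\nu(d\bu).
\]
In particular, ordered pairs of distinct points have intensity $\nu\otimes\nu$.

\paragraph{Likelihood ratios}
Let $\bX\sim P$ and $\Lambda=\log\frac{dP}{dQ}(\bX)$. For every set $E$ and every $t$,
\begin{equation}\label{e:com}
\prob(\bX\in E,\ \Lambda\le t)\le e^tQ(E).
\end{equation}
Taking $E=\bR^N$ shows that $\bE\Lambda^+\le\KL(P\|Q)+1$. Next, let $Q=\cN(\bmu,D\mathbf I)$ with $D\le1$, and let $\Pi$ be an orthogonal projection of rank $k$. Apply the inequality $\bE_Pf\le\KL(P\|Q)+\log\bE_Qe^f$ to $f(\bx)=\|\Pi(\bx-\bmu)\|^2/(4D)$. Since $\bE_Qe^f=2^{k/2}$, we get
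\begin{equation}\label{e:dv}
\bE\|\Pi(\bX-\bmu)\|^2\le4\KL(P\|Q)+2k .
\end{equation}

\section{Problem Formulation}
$\FP$ observes $\bX$ and $\SP$ observes $\bY$, where
\begin{equation}\label{e:model}
\bX=\bY+\mathbf Z,\qquad \bY\sim\cN(\mathbf0,(\sigma_x^2-\sigma_z^2)\mathbf I),\qquad\mathbf Z\sim\cN(\mathbf0,\sigma_z^2\mathbf I),
\end{equation}
and $\bY$ and $\mathbf Z$ are independent.

\begin{assumption}\label{a:1}
The noise variance $\sigma_z^2$ lies in $\cI=[\sigma_-^2,\sigma_+^2]$ and is unknown to $\FP$. The numbers $0<\Delta<\sigma_-^2<\sigma_+^2<\sigma_x^2$ are known to both parties and do not depend on $N$.
\end{assumption}

The parties share a random variable $\Omega$, which is independent of $(\bX,\bY)$ and whose law does not depend on $\sigma_z^2$. Any private randomness is included in $\Omega$. The encoder maps $(\bX,\Omega)$ to a stream of bits. The decoder, which may depend on $\sigma_z^2$, reads these bits in order. After each bit it decides whether to stop, using $\bY$, $\Omega$ and the bits read so far. Having read $K$ bits, it outputs an estimate $\hat\bX$.

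\begin{definition}[Universal WZ codes]\label{d:univ}
A code is \emph{$(\epsilon,\delta)$-universal} at distortion level $\Delta$ for $\cI$ if, for every $\sigma_z^2\in\cI$,
\[
\frac{\log2}{N}\,\bE K\le\frac12\log\frac{\sigma_z^2}{\Delta}+\epsilon,\qquad \bE\|\bX-\hat\bX\|^2\le N\Delta+\delta .
\]
The code is \emph{preset} if $K$ is a deterministic function of $\sigma_z^2$.
\end{definition}

The universal codes defined in \cite{Jha} are the preset ones. Fix any $\delta\ge0$, and let $\epsilon_N^*$ be the infimum of all $\epsilon$ for which an $(\epsilon,\delta)$-universal code of blocklength $N$ exists. Our bounds are expressed through
\[
\tau_\pm=1-\frac{\Delta}{\sigma_\pm^2},\qquad V=\tau_+-\tau_-\in(0,1),\qquad F(V)=\Big(\frac3{256}\Big)^{1/3}\Big(V\log\frac eV\Big)^{2/3}.
\]
In the scheme, the lemmas and the proofs, we rescale so that $\Delta=1$.

\section{Proposed Scheme for Universal Quantization}
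\subsection{A review of the basic scheme}
This subsection is informal and is not used in the proofs. In the classical scheme, $\FP$ quantizes $\bX$ to a point at squared distance about $N/\tau$ and sends a hash of that point. The decoder needs rate $\frac12\log(1+\tau\sigma_z^2)$ and reaches distortion $(\tau+1/\sigma_z^2)^{-1}$. The right precision is therefore $\tau=1-1/\sigma_z^2$. A universal stream must refine its description as $\tau$ runs through $[\tau_-,\tau_+]$.

Two costs compete. If successive precisions are $h$ apart and the grid has a random offset, rounding to the grid costs about $Nh^2/48$ nats. On the other hand, each refinement costs some $b$ nats to every decoder that reads it. Balancing $Nh^2$ against $bV/h$ gives a total of order $(b^2V^2N)^{1/3}$. For small $V$, the necessary and sufficient value of $b$ turns out to be about $\frac12\log(1/V)$.

\subsection{The universal scheme}
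A \emph{design} consists of precisions $\tau_1<\dots<\tau_r$, thresholds $p_1>\dots>p_r$, a shell width $\ell$ and a constant $b>0$. We call it \emph{admissible with mesh $h$}, where $N^{-1/2}\log^2N\le h\le N^{-1/3}$, if the following hold.
\begin{itemize}
\item All $\tau_j$ and $p_j$ lie in a fixed compact subset of $(0,1)$.
\item All gaps $\tau_j-\tau_{j-1}$ and $p_{j-1}-p_j$ are $\Theta(h)$, uniformly in $j$.
\item We have $1\le\ell=\cO(L)$, and the numbers $\gamma_j=\sqrt{N(\tau_j-\tau_{j-1})/\tau_{j-1}}$ satisfy
\begin{equation}\label{e:adm}
\ell\le\gamma_j\le e^b\ell/5,\qquad 2\le j\le r.
\end{equation}
\end{itemize}
Define the radii, the step lengths and the surpluses by
\[
\varrho_j=\sqrt{N/\tau_j},\qquad\lambda_j=\sqrt{\varrho_{j-1}^2-\varrho_j^2},\qquad c_j=A+\ell+(j-1)b .
\]

The shared codebook is a random tree of points in $\bR^N$. Its nodes of level $1$ form a Poisson process with, on average, $e^{c_1}$ points in a ball of radius $\varrho_1$. Each node of level $j-1$ independently has a Poisson number of children, with mean $e^b(\varrho_{j-1}/\varrho_j)^n$. The children are independent and uniform on the sphere of radius $\lambda_j$ around their parent.

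The stream is divided into $r$ rounds. Round $j$ ends at bit $k_j$, where $k_0=0$ and
\[
k_j=\Big\lceil\frac{c_j+A+\frac n2\log(1+\tau_j/p_j)}{\log2}\Big\rceil,\qquad t_j=k_j\log2 .
\]
Each node of level $j$ carries an independent uniform label of $k_j-k_{j-1}$ bits.

For a node $\bu$ of level $j$, define its \emph{depth} with respect to the input $\bx$, and its \emph{score} with respect to the side information $\by$, by
\[
a(\bu)=n\log\frac{\varrho_j}{\|\bu-\bx\|},\qquad\iota(\bu)=c_j+n\log\frac{\|\bu-\by\|}{\varrho_j}.
\]
Let $\nu_j$ be the intensity measure of the paths $(\bu_1,\dots,\bu_j)$ in the tree. Let $f_j(a_1,\dots,a_j)$ be the density of its image under the depth map. The \emph{weight} of a path is
\[
w_j=\ell^{-j}/f_j(a_1,\dots,a_j)
\]
if all its depths lie in $[0,\ell]$, and $w_j=0$ otherwise. The parties follow Algorithms \ref{algo1} and \ref{algo2}, with the convention $\iota(\bu_0)=t_0=0$.

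\begin{algorithm}[ht]
\caption{$\FP$'s strategy}\label{algo1}
\begin{algorithmic}[1]
\State Select a path $(\bU_1,\dots,\bU_r)$ with probability proportional to $w_r$.
\State Write the labels of $\bU_1,\dots,\bU_r$ in order, followed by zeros. If all weights vanish, write only zeros.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\SP$'s strategy}\label{algo2}
\begin{algorithmic}[1]
\For{$j=1,\dots,r$ and $k=k_{j-1}+1,\dots,k_j$}
\State Read bit $k$ and put $t=k\log2$.
\State \emph{Accept} a path $(\bu_1,\dots,\bu_j)$ if its labels begin with the $k$ bits read and
\Statex \qquad\qquad $\iota(\bu_j)-\iota(\bu_i)\le t-t_i-A$ for every $0\le i<j$.
\If{some path is accepted}
\State Take the accepted $\bu_j$ nearest to $\by$.
\State Output $\hat\bx=\by+\big(1-\varrho_j^2/\|\bu_j-\by\|^2\big)^+(\bu_j-\by)$ and stop.
\EndIf
\EndFor
\State Output $\hat\bx=\by$.
\end{algorithmic}
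\end{algorithm}

An accepted node has score at most $t_r=\cO(N)$. Hence we always have
\begin{equation}\label{e:crude}
K=\cO(N),\qquad\|\hat\bx-\by\|^2=\cO(N).
\end{equation}
Events of negligible probability therefore contribute negligibly to the expected length and distortion.

\section{Analysis}
In the first three lemmas the design is admissible and $\bx,\by$ are fixed. The first lemma describes the selected path.

\begin{lemma}\label{l:cover}
Uniformly in $\bx$, the joint law of the tree and the selected path is within negligible total variation distance of the following \emph{planted law}. The path has law $w_r\nu_r$. Given the path, the other nodes of level $1$, the other children of each $\bU_j$, and all their descendants are generated independently by the original rules. Under this law all depths of the path lie in $[0,\ell]$, and the law of the path is invariant under rotations about $\bx$.
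\end{lemma}

\begin{lemma}\label{l:pack}
Under the planted law, uniformly in $\bx$ and $\by$, the probability that $\SP$ accepts a path other than a prefix of $(\bU_1,\dots,\bU_r)$ is negligible.
\end{lemma}

To describe when $\SP$ stops, put $v=\|\bx-\by\|^2/N$, $e_0=0$, and
\[
\hat v_j=\frac{\|\bU_j-\by\|^2-\varrho_j^2}{N},\qquad e_j=t_j-\iota(\bU_j).
\]

\begin{lemma}\label{l:stop}
Suppose that $p_{m+1}+ch\le1/v\le p_{m-1}-ch$ for some $1<m<r$ and a constant $c>0$. Let $J=m$ if $e_m\ge A$, and $J=m+1$ otherwise. Let $P=(1+\tau_J\hat v_J)/v$. Under the planted law, except with negligible probability, $\SP$ stops in round $J$ and
\[
K\log2\le\frac N2\log(vP)+c_J+3A,\qquad\|\bx-\hat\bx\|^2\le N/P .
\]
\end{lemma}

A uniform grid already gives a rate of convergence in the formulation of \cite{Jha}.

\begin{theorem}\label{t:preset}
Under Assumption \ref{a:1}, for all large $N$ there is a preset $(\epsilon,0)$-universal code with $\epsilon=\cO(N^{-1/2}\log^2N)$.
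\end{theorem}

When $\SP$ may stop at any bit, a coarser grid with a random offset does better.

\begin{theorem}\label{t:upper}
Under Assumption \ref{a:1}, let $b>0$ solve $e^b=11(b+1)^{1/6}(\tau_-V)^{-1/2}$, and put
\[
C=V^{2/3}\Big[\Big(\frac{3(b+1)^2}{64}\Big)^{1/3}+\frac2{\tau_-}\Big].
\]
For all large $N$ there is a code, with a single decoder, such that for all $\bx,\by\in\bR^N$ with $\|\bx-\by\|^2/N\in\cI$,
\[
\frac{\log2}N\,\bE K\le\frac12\log\frac{\|\bx-\by\|^2}{N\Delta}+CN^{-2/3},\qquad\bE\|\bx-\hat\bx\|^2\le N\Delta .
\]
The expectations are over $\Omega$. In the model \eqref{e:model}, the same code is $(CN^{-2/3},0)$-universal.
\end{theorem}

The next result applies to all codes in Definition \ref{d:univ}.

\begin{theorem}\label{t:lower}
For every $\eta>0$ there is a $V_0>0$, depending only on $\eta$, such that under Assumption \ref{a:1} and for $V\le V_0$,
\[
\liminf_{N\to\infty}N^{2/3}\epsilon_N^*\ge(1-\eta)F(V).
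\]
For every $V\in(0,1)$ the left side is at least $cF(V)$, where $c>0$ is an absolute constant.
\end{theorem}

Suppose that $\tau_-$ is bounded away from $0$. Then in Theorem \ref{t:upper} we have $b\sim\frac12\log(1/V)$ as $V\to0$. So $C/F(V)$ is bounded, and it tends to $1$ as $V\to0$. This gives our main conclusion.

\begin{corollary}
Under Assumption \ref{a:1}, $\epsilon_N^*=\Theta(N^{-2/3})$. Further, fix $\alpha<1$ and consider instances with $\Delta/\sigma_-^2\le\alpha$. The quantities
\[
\liminf_{N\to\infty}\frac{N^{2/3}\epsilon_N^*}{F(V)}\qquad\text{and}\qquad\limsup_{N\to\infty}\frac{N^{2/3}\epsilon_N^*}{F(V)}
\]
lie between positive constants that depend only on $\alpha$, and both tend to $1$ as $V\to0$. In particular, both tend to $1$ as $\Delta\to0$ with $\cI$ fixed.
\end{corollary}

For comparison, the loss is much smaller when the variance is known.

\begin{proposition}\label{p:known}
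If $\cI$ is a single point $\sigma_z^2>\Delta$, then for each fixed $\delta>0$ and all large $N$ there is an $(\epsilon,\delta)$-universal code with $\epsilon=\cO(N^{-1}\log^2N)$.
\end{proposition}

\section{Proofs}
\subsection{Proof for Lemma \ref{l:cover}}
\paragraph{The weights are small}
Consider a node of level $j-1$ at distance $d=\varrho_{j-1}e^{-a/n}$ from $\bx$, and a child at distance $d'=\varrho_je^{-a'/n}$, where $a,a'\in[0,\ell]$. In the triangle that they form with $\bx$, let $\psi$ be the angle at the parent and $\phi$ the angle at the child. The cosine and sine rules give
\[
\Big|\frac{\partial\cos\psi}{\partial d'}\Big|=\frac{d'}{d\lambda_j},\qquad\sin\psi=\frac{d'}d\sin\phi,\qquad\cos\phi=\frac{(\varrho_{j-1}^2-d^2)-(\varrho_j^2-d'^2)}{2\lambda_jd'}.
\]
Hence the distance of a child from $\bx$ has density $\kappa_N\lambda_j^{-1}(d'/d)^n\sin^{N-3}\phi$. Multiply this by the mean number of children and by $|\partial d'/\partial a'|=d'/n$. The intensity of children at depth $a'$ is then
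\[
e^{b+a-a'}\,\frac{\kappa_Nd'}{n\lambda_j}\,\sin^{N-3}\phi .
\]
We have $\gamma_j=\sqrt N\lambda_j/\varrho_j$, and both $d'/\varrho_j$ and $\varrho_{j-1}/\varrho_j$ tend to $1$. The numerator of $\cos\phi$ is at most $2\ell\varrho_{j-1}^2/n$ in absolute value. By \eqref{e:adm},
\[
|\cos\phi|\le(1+o(1))\frac{\ell}{\gamma_j\sqrt N}\le\frac{1+o(1)}{\sqrt N}.
\]
In particular, the triangle exists for all $a,a'\in[0,\ell]$. Since $(2\pi e)^{-1/2}>1/5$, for large $N$ the intensity is at least
\[
\frac{e^{b+a-a'}}{5\gamma_j}\ge\frac{e^{a-a'}}{\ell}.
\]
At level $1$ we have $f_1(a)=(N/n)e^{c_1-Na/n}\ge\frac12e^{c_1-a}$ on $[0,\ell]$. Multiplying along a path gives $f_j\ge\frac12e^{c_1-a_j}\ell^{1-j}$ on $[0,\ell]^j$. As $c_1=A+\ell$ and $\ell\ge1$, it follows that $w_j\le2e^{-A}$ for all $j$.

\paragraph{The total weight is concentrated}
Given a path of length $j$, the expected total weight $w_{j+1}$ of its extensions is $w_j$. Hence $\int w_j\,d\nu_j=1$ for every $j$, and the sum $T$ of $w_r$ over all paths has mean $1$. Split the ordered pairs of paths according to the length $j\in\{0,\dots,r\}$ of their common prefix. By the formula for pairs of Poisson points,
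\[
\bE T^2=1+\sum_{j=1}^r\int w_j^2\,d\nu_j\le1+2re^{-A}.
\]
Thus $\bE|T-1|$ is negligible.

Given the tree, Algorithm \ref{algo1} assigns mass $w_r/T$ to each path. Assigning mass $w_r$ instead defines another joint probability law, at total variation distance at most $\bE|T-1|$ from the first. Applying the Mecke formula at each of the $r$ levels identifies it as the planted law. Both $w_r$ and $\nu_r$ are invariant under rotations about $\bx$, which gives the last claim. \qed

\subsection{Proof for Lemma \ref{l:pack}}
Condition on the planted path, and fix a time $t$ in round $j$. A wrong path of length $j$ shares exactly $i$ nodes with the planted one, for some $0\le i<j$.

Suppose that $i\ge1$. By \eqref{e:newton} and the choice of the offspring mean, the expected sum of $e^{-\iota}$ over the children of a node $\bu$ is at most $e^{-\iota(\bu)}$. Iterating, the expected sum of $e^{-\iota(\bu_j)}$ over these wrong paths is at most $e^{-\iota(\bU_i)}$. So the expected number of them with $\iota(\bu_j)-\iota(\bU_i)\le t-t_i-A$ is at most $e^{t-t_i-A}$.

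Suppose that $i=0$. The condition $\iota(\bu_j)\le t-A$ describes a ball of radius $R=\varrho_je^{(t-A-c_j)/n}$ around $\by$. By translation invariance, the expected number of these wrong paths that end in the ball is
\[
e^{c_j}\Big(\frac{\varrho_1}{\varrho_j}\Big)^n\Big(\frac R{\varrho_1}\Big)^N=e^{t-A}\Big(\frac R{\varrho_1}\Big)^2=\cO(e^{t-A}).
\]

In both cases, the labels of a wrong path agree with the bits read with probability $e^{-(t-t_i)}$. Summing over $i$ and $t$ bounds the error probability by $\cO(rk_re^{-A})$, which is negligible. \qed

\subsection{Proof for Lemma \ref{l:stop}}
Expanding $\|\bU_j-\by\|^2$ around $\bx$ gives
\begin{equation}\label{e:vhat}
\hat v_j=v+\zeta_j-\eta_j,\qquad\zeta_j=\frac{2\langle\bx-\by,\bU_j-\bx\rangle}N,\qquad\eta_j=\frac{\varrho_j^2-\|\bU_j-\bx\|^2}{N}\in\Big[0,\frac{2\ell}{n\tau_j}\Big].
\end{equation}
The vectors $\bU_j-\bx$ and $\bU_j-\bU_{j-1}$ have uniform directions, and their lengths are $\cO(\sqrt N)$ and $\cO(\sqrt{Nh})$. By \eqref{e:cap}, except with negligible probability, for all $j$,
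\begin{equation}\label{e:typ}
\zeta_j=\cO(N^{-1/2}\log N),\qquad\zeta_j-\zeta_{j-1}=\cO\big(\sqrt{h/N}\log N\big).
\end{equation}
Assume \eqref{e:typ}, so that $\hat v_j=v+o(h)$. By Lemma \ref{l:pack}, we may also assume that no wrong path is accepted.

The correct prefix is accepted at time $t$ in round $j$ exactly when
\[
t\ge\iota(\bU_j)+A+\max_{0\le i<j}e_i .
\]
This happens at some time in round $j$ exactly when $e_j\ge A+\max_{i<j}e_i$. By the definition of $t_j$,
\begin{equation}\label{e:ej}
e_j=A+\frac n2\log\frac{1+\tau_j/p_j}{1+\tau_j\hat v_j}+\cO(1).
\end{equation}
Since $A=o(Nh)$, the hypothesis on $m$ gives $e_j<0$ for $1\le j<m$, and $e_{m+1}>2A$. So $\SP$ stops in round $J$, and $\max_{i<J}e_i<A$. Therefore
\[
K\log2\le\max\{t_{J-1},\,\iota(\bU_J)+2A\}+\log2 .
\]
The score $\iota(\bU_j)=c_j+\frac n2\log(1+\tau_j\hat v_j)$ increases with $j$, so $t_{J-1}=\iota(\bU_{J-1})+e_{J-1}\le\iota(\bU_J)+A$. This proves the bound on $K$.

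For the distortion, let $\alpha=1-\varrho_J^2/\|\bU_J-\by\|^2=1-1/(vP)$, which lies in $(0,1)$. Then $\hat\bx=(1-\alpha)\by+\alpha\bU_J$, and
\[
\|\bx-\hat\bx\|^2=(1-\alpha)\|\bx-\by\|^2+\alpha\|\bx-\bU_J\|^2-\alpha(1-\alpha)\|\bU_J-\by\|^2 .
\]
The last two terms sum to $\alpha(\|\bx-\bU_J\|^2-\varrho_J^2)\le0$, and the first equals $N/P$. \qed

\subsection{Proof for Theorem \ref{t:preset}}
Take $h=N^{-1/2}\log^2N$ and
\[
\tau_j=\tau_-+jh,\qquad p_j=1+3h-\tau_j,\qquad r=\lceil V/h\rceil+6,\qquad\ell=\sqrt{Nh},\qquad e^b=6/\sqrt{\tau_-}.
\]
This design is admissible for large $N$. Given $\sigma_z^2$, choose $m$ with $|p_m-1/\sigma_z^2|\le h/2$. The decoder downloads $m+1$ rounds and runs Algorithm \ref{algo2} on them, with output $\by$ if nothing is accepted. As $c_r=\cO(Nh)$, the length downloaded is $t_{m+1}\le\frac N2\log\sigma_z^2+\cO(Nh)$.

Except with negligible probability, $v=\|\mathbf Z\|^2/N$ equals $\sigma_z^2+\cO(N^{-1/2}\log N)$. Then Lemma \ref{l:stop} applies with this $m$, and $P=1/v+\tau_J+o(h)\ge1+2h$. By \eqref{e:crude}, the expected distortion is at most $N/(1+2h)+o(1)\le N$. \qed

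\subsection{Proof for Theorem \ref{t:upper}}
\paragraph{The design}
Put $\ell=V^{2/3}L$ and $g(\tau)=(72b(\tau_+-\tau)+72V)^{1/3}$. Let $\Psi$ solve
\[
\Psi'=g(\Psi)/L,\qquad\Psi(5)=\tau_- ,
\]
and let $r$ be the least integer with $\Psi(r-5)\ge\tau_+$. For large $N$, the solution exists on $[0,r+2]$, where $\Psi'=\Theta(1/L)$ and $\Psi''=\cO(L^{-2})$. Since $g^2g'=-24b$, the function $bs+N\Psi'(s)^2/48$ has derivative zero. Evaluating it at $s=5$ gives
\begin{equation}\label{e:balance}
bs+\frac{N\Psi'(s)^2}{48}=\Big(\frac{3(b+1)^2V^2}{64}\Big)^{1/3}L+5b .
\end{equation}
Define
\[
\varsigma=\frac{\ell}{N(\sigma_-^2-1)},\qquad p(s)=1+\frac{\Psi'(s)^2}{12}+3\varsigma-\int_s^{s+1}\Psi(t)\,dt .
\]
Then $\varsigma=\Theta(L^{-2})$, $p(s)=1-\Psi(s+\frac12)+\cO(L^{-2})$ and $p'(s)=-\Psi'(s)+\cO(L^{-2})$. The parties draw a shared offset $\theta$, uniform on $[0,1)$, and use
\[
\tau_j=\Psi(j+\theta),\qquad p_j=p(j+\theta).
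\]
We have $\gamma_j^2=(1+o(1))L^2g(\tau_j)/\tau_j$. Up to factors $1+o(1)$, the ratio $\gamma_j/\ell$ thus lies between $72^{1/6}V^{-1/2}$ and
\[
72^{1/6}(b+1)^{1/6}(\tau_-V)^{-1/2}=72^{1/6}e^b/11 .
\]
Since $2<72^{1/6}<2.1$, condition \eqref{e:adm} holds. The design is admissible with mesh $1/L$, uniformly in $\theta$.

\paragraph{The stopping round}
Fix $\bx,\by$ with $v$ within distance $N^{-0.4}$ of $\cI$. All estimates below are uniform over such pairs. We work under the planted law and discard the negligible event on which \eqref{e:typ} fails.

There is a unique $s_*\in[4,r-5]$ with $p(s_*)=1/v$. Put $H=\Psi'(s_*)$ and $\tau_*=1-1/v$. Let $m$ be the integer for which $\xi=m+\theta-s_*$ lies in $[-\frac12,\frac12)$. Then $\xi$ is uniform on this interval, and Lemma \ref{l:stop} applies with this $m$.

We compare $J$ with the index $J_0$ that equals $m$ if $\xi\ge0$ and $m+1$ otherwise. This index depends only on $\theta$, and $J_0+\theta$ is uniform on $[s_*,s_*+1)$. By the definition of $p$,
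\begin{equation}\label{e:J0}
\frac1v+\bE\tau_{J_0}=1+\frac{H^2}{12}+3\varsigma,\qquad\mathtt{var}(\tau_{J_0})=\frac{H^2}{12}+o(L^{-2}).
\end{equation}

Let $\omega$ be the cosine of the angle between $\bx-\by$ and $\bU_m-\bx$. Its conditional law given $\theta$ does not depend on $\theta$. So $\zeta=2\omega\sqrt{v/\tau_*}$ is symmetric and independent of $\xi$. Also,
\[
\zeta_m=\zeta+\cO(|\omega|/L)=\zeta+o(L^{-2}).
\]
By \eqref{e:ej}, the condition $e_m\ge A$ has the form $\hat v_m\le1/p_m+\cO(1/N)$. Moreover, $1/p_m-v=v^2H\xi\,(1+\cO(1/L))$. Together with \eqref{e:vhat} and \eqref{e:typ}, this shows that
\begin{align*}
J&=m&&\text{if }\ v^2H\xi\ge\zeta+o(L^{-2}),\\
J&=m+1&&\text{if }\ v^2H\xi\le\zeta-\frac{2\ell}{N\tau_*}-o(L^{-2}),
\end{align*}
with deterministic error terms.

There are two consequences. First, $J\ne J_0$ requires $|\xi|=\cO(N^{-1/6}\log N)$, so
\begin{equation}\label{e:differ}
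\prob(J\ne J_0)=\cO(N^{-1/6}\log N).
\end{equation}
Second, integrate over $\xi$ and use the symmetry of $\zeta$. This shows that $\bE(J-J_0)=\prob(J=m+1)-\frac12$ is within $o(1/L)$ of the interval $[-2\ell/(N\tau_*v^2H),0]$. Since $\tau_J-\tau_{J_0}=(J-J_0)(H+\cO(L^{-2}))$, we obtain with \eqref{e:differ} that
\begin{equation}\label{e:bias}
-\frac{2\ell}{N\tau_*v^2}-o(L^{-2})\le\bE(\tau_J-\tau_{J_0})\le o(L^{-2}).
\end{equation}

\paragraph{Rate and distortion}
By \eqref{e:vhat},
\[
P=\frac1v+\tau_J+\frac{\tau_J\zeta_J}v-\frac{\tau_J\eta_J}v .
\]
Rotation invariance given $\theta$ yields $\bE[\tau_{J_0}\zeta_{J_0}]=0$. By \eqref{e:typ} and \eqref{e:differ},
\[
\bE|\tau_J\zeta_J-\tau_{J_0}\zeta_{J_0}|=\cO(N^{-5/6}\log^2N)=o(L^{-2}).
\]
Also $0\le\tau_J\eta_J\le2\ell/n$, and $1/(\tau_*v^2)+1/v=1/(v-1)$. Combining these facts with \eqref{e:J0} and \eqref{e:bias} gives
\[
\frac{H^2}{12}+\varsigma-o(L^{-2})\le\bE(P-1)\le\frac{H^2}{12}+3\varsigma+o(L^{-2}).
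\]
Further, $P-1=\cO(1/L)$. By \eqref{e:differ}, it differs from $\tau_{J_0}-\bE\tau_{J_0}$ by $o(1/L)$ in root mean square. Hence $\bE(P-1)^2=H^2/12+o(L^{-2})$. Taylor expansion now gives
\[
\bE\frac1P\le1-\varsigma+o(L^{-2}),\qquad\bE\log P\le\frac{H^2}{24}+3\varsigma+o(L^{-2}).
\]
By Lemma \ref{l:stop} and \eqref{e:crude}, the expected distortion is at most $N-1$ for large $N$. Since $c_J=\ell+bs_*+\cO(A)$, we also have
\[
\bE K\log2\le\frac N2\log v+bs_*+\frac{NH^2}{48}+\ell\Big(1+\frac{3}{2(\sigma_-^2-1)}\Big)+o(L).
\]
The factor multiplying $\ell$ is strictly less than $2/\tau_-$. By \eqref{e:balance}, the right side is at most $\frac N2\log v+CL-1$ for large $N$. This proves the claim for individual vectors.

In the model \eqref{e:model}, $v=\|\mathbf Z\|^2/N$ is within $N^{-0.4}$ of $\sigma_z^2$ except with negligible probability. Average the two bounds, using $\log v\le\log\sigma_z^2+v/\sigma_z^2-1$. By \eqref{e:crude}, the exceptional event adds $o(1)$ to each bound, which the slack of $1$ absorbs. \qed

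\subsection{Proof for Theorem \ref{t:lower}}
We run many decoders on one stream. Each has a nominal resolution, set by its variance, and an actual resolution, set by the probability of the prefix that it reads. We show that it pays for the squared difference between the two. We then show that it also pays about $\frac12\log(1/V)$ nats for each of the well-separated resolutions at which other decoders stopped earlier.

Fix an integer $Q\ge2$. Let $V\le1/2$ be so small that
\[
B=\tfrac12\log(1/V)>Q^2\qquad\text{and}\qquad B'=B-\log(18B^2)>0 .
\]
In this subsection we put
\[
M=(B^2V^2N)^{1/3},\qquad r=Q\Big\lceil\frac M{Q\sqrt B}\Big\rceil,\qquad h=\frac Vr .
\]
Then $M$, $r$ and $1/h$ are all $\Theta(L)$, and
\begin{equation}\label{e:scales}
Nh^2\le\frac MB,\qquad\frac{(BM)^2}{Nh}=(1+o(1))B^{7/2}e^{-2B}.
\end{equation}
Take an $(\epsilon,\delta)$-universal code and let $\rho=N\epsilon+\delta/2$. We aim to bound $\rho$ below by nearly $(3/64)^{1/3}M$, so we may assume that $\rho\le M/2$. The estimates below are uniform over such codes.

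\paragraph{Coupling the decoders}
For $0\le j<r$, let $s_j=jh$ and $1/v_j=1/\sigma_-^2-s_j$, so that $v_j\in\cI$. Let
\[
\bY_{r-1},\quad\bY_{r-2}-\bY_{r-1},\quad\dots,\quad\bY_0-\bY_1,\quad\bX-\bY_0
\]
be independent centred Gaussian vectors with coordinate variances $\sigma_x^2-v_{r-1}$, $v_{r-1}-v_{r-2},\dots,v_1-v_0$ and $v_0$. Then $(\bX,\bY_j)$ follows \eqref{e:model} with $\sigma_z^2=v_j$. The decoder for $v_j$ reads a prefix $C_j$ of length $K_j$ and outputs $\hat\bX_j$. The \emph{cell} of $C_j$ is the set of inputs whose stream begins with $C_j$, for the given $\Omega$.

Given $(\Omega,\bY_j,C_j)$, the law of $\bX$ is $\cN(\bY_j,v_j\mathbf I)$ conditioned on this cell. Its expected divergence from $\cN(\hat\bX_j,\mathbf I)$ is therefore
\begin{equation}\label{e:div}
H(C_j\mid\bY_j,\Omega)-\frac N2\log v_j-\frac N2+\frac12\bE\|\bX-\hat\bX_j\|^2\le\rho .
\end{equation}
Here we used $H(C_j\mid\bY_j,\Omega)\le\bE K_j\log2$. This holds because, given $(\bY_j,\Omega)$, the possible values of $C_j$ form a prefix-free set.

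Now reveal $\mathcal G=\sigma(\Omega,\bY_0,\dots,\bY_{r-1})$. Each $K_j$ is a stopping time for the filtration generated by $\mathcal G$ and the successive bits. Let $\cF_j=\mathcal G\vee\sigma(C_j)$ be the stopped $\sigma$-field. Given $\cF_j$, the density of $\bX$ is $\varphi_{v_0}(\bx-\bY_0)/\pi_j$ on the cell of $C_j$, where $\pi_j$ is the mass of that cell under $\cN(\bY_0,v_0\mathbf I)$.

Given $\bY_j$, the newly revealed vectors have likelihood proportional to $\varphi_{v_0}(\bx-\bY_0)/\varphi_{v_j}(\bx-\bY_j)$. This likelihood updates the prior $\cN(\hat\bX_j,\mathbf I)$ to
\begin{equation}\label{e:ref}
\cN\Big(\bmu_j,\frac{\mathbf I}{1+s_j}\Big),\qquad\text{where }\ \bmu_j=\frac{\hat\bX_j+\bY_0/v_0-\bY_j/v_j}{1+s_j}.
\end{equation}
Let $\Gamma_j$ be the log-likelihood ratio, evaluated at $\bX$, of the law of $\bX$ given $\cF_j$ against \eqref{e:ref}. By the chain rule, updating two priors with the same observation does not increase their expected divergence. So \eqref{e:div} and \eqref{e:com} give
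\begin{equation}\label{e:gamma}
\bE\Gamma_j\le\rho,\qquad\bE\Gamma_j^+\le\rho+1 .
\end{equation}

Let $\Pi_j$ be the orthogonal projection onto $E_j=\mathrm{span}\{\bmu_i:K_i\le K_j\}$. It is $\cF_j$-measurable and has rank at most $r$. By \eqref{e:dv}, $\bE\|\Pi_j(\bX-\bmu_j)\|^2\le4\rho+2r=\cO(L)$. Call the index $j$ \emph{good} if
\[
\Gamma_j\le BM\qquad\text{and}\qquad\|\Pi_j(\bX-\bmu_j)\|\le N^{1/4}.
\]
By Markov's inequality, for large $N$ each index fails to be good with probability at most $1/B$. Thus, with probability at least $1-B^{-1/2}$,
\begin{equation}\label{e:many}
\text{all but at most $r/\sqrt B$ indices are good.}
\end{equation}

\paragraph{The cost of missing the nominal resolution}
Define the actual resolution $S_j$ and the related quantities by
\[
D_j=v_0\pi_j^{2/N},\qquad S_j=\frac1{D_j}-1,\qquad\beta_j=\frac{1+s_j}{1+S_j},\qquad\chi=\frac{\|\bX-\bY_0\|^2}{v_0}-N .
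\]
Let $\Lambda_j$ be the log-likelihood ratio, evaluated at $\bX$, of the law of $\bX$ given $\cF_j$ against $\cN(\bmu_j,D_j\mathbf I)$. The choice of $D_j$ makes the two normalizing constants equal. Writing out the densities gives the identities
\begin{align}
\|\bX-\bmu_j\|^2&=D_j(N+\chi+2\Lambda_j),\label{e:id1}\\
\Gamma_j&=\beta_j\Lambda_j+\frac N2(\beta_j-1-\log\beta_j)+\frac{(\beta_j-1)\chi}2 .\label{e:id2}
\end{align}
By Chebyshev's inequality and \eqref{e:com}, with probability $1-o(1)$,
\begin{equation}\label{e:reg}
|\chi|\le N^{0.6}\qquad\text{and}\qquad\Lambda_j\ge-\log N\ \text{ for all }j.
\end{equation}
Assume \eqref{e:reg}, and let $j$ be good. The function $\beta-1-\log\beta$ is at least a constant multiple of $\min\{|\beta-1|,(\beta-1)^2\}$. So \eqref{e:id2} forces $\beta_j-1=\cO(1/L)$, and the last term of \eqref{e:id2} is $o(L)$. For large $N$ it follows that
\begin{equation}\label{e:goodj}
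S_j-s_j=\cO(1/L),\qquad\tfrac12\le D_j\le2,\qquad\Lambda_j\le2BM,
\end{equation}
and that
\begin{equation}\label{e:miss}
\Gamma_j\ge\Lambda_j+\frac{N(S_j-s_j)^2}{4(1+V)^2}-o(L).
\end{equation}

\paragraph{The cost of earlier resolutions}
We claim that the following holds with probability $1-o(1)$. Let $\cJ$ be any nonempty set of good indices whose values $S_j$ are pairwise at least $h$ apart, and let $k\in\cJ$ have the largest value. Then
\begin{equation}\label{e:claim}
\Lambda_k>(|\cJ|-1)B'-r .
\end{equation}

Assume \eqref{e:reg}, and let $i,j$ be good with $S_j-S_i\ge h$. Then $\pi_j<\pi_i$. Both prefixes belong to the same stream, so $K_i<K_j$ and $E_i\subseteq E_j$. By \eqref{e:id1},
\begin{equation}\label{e:diff}
\|\bX-\bmu_i\|^2-\|\bX-\bmu_j\|^2=(D_i-D_j)(N+\chi)+2(D_i\Lambda_i-D_j\Lambda_j).
\end{equation}
Put $\bd=\bmu_j-\bmu_i$, which lies in $E_j$. We draw two conclusions from \eqref{e:diff}.

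First, $D_i-D_j=D_iD_j(S_j-S_i)\ge h/4$, so the right side of \eqref{e:diff} is at least $Nh/5$ for large $N$. The left side equals $\|\bd\|^2+2\langle\bd,\bX-\bmu_j\rangle$, which is at most $(\|\bd\|+N^{1/4})^2$. Also,
\[
\|\Pi_i\bd\|\le\|\Pi_i(\bX-\bmu_i)\|+\|\Pi_j(\bX-\bmu_j)\|\le2N^{1/4}.
\]
Hence the distance of $\bd$ from $E_i$ is at least $\sqrt{Nh/5}-3N^{1/4}$. For large $N$,
\begin{equation}\label{e:newdir}
\mathrm{dist}(\bmu_j-\bmu_i,E_i)\ge\sqrt{Nh}/3 .
\end{equation}
Second, with $z=\lfloor\chi\rfloor$, the bounds \eqref{e:reg} and \eqref{e:goodj} show that $\bX$ lies in the slab
\begin{equation}\label{e:slab}
\big|2\langle\bmu_j-\bmu_i,\bX\rangle+\|\bmu_i\|^2-\|\bmu_j\|^2-(D_i-D_j)(N+z)\big|\le10BM .
\end{equation}

Now fix a deterministic set $\cJ$ of indices, an element $k\in\cJ$ and an integer $z$ with $|z|\le N$. Let $\mathcal A$ be the event that:
\begin{itemize}
\item the $K_j$, $j\in\cJ$, are distinct, and $K_k$ is the largest;
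\item $D_k\ge1/2$;
\item \eqref{e:newdir} holds for all consecutive elements $i,j$ of $\cJ$, ordered by their stopping times.
\end{itemize}
This event belongs to $\cF_k$. On it, the $|\cJ|-1$ slabs \eqref{e:slab} of the consecutive pairs are $\cF_k$-measurable sets.

We bound the mass of their intersection under $\cN(\bmu_k,D_k\mathbf I)$ by exposing the linear forms in order. The normals of the slabs that precede the pair $(i,j)$ lie in $E_i$. So, given the earlier forms, the form $\langle\bmu_j-\bmu_i,\cdot\rangle$ is Gaussian with variance at least $Nh/18$. It must fall in an interval of length $10BM$. By \eqref{e:scales}, this has probability at most
\[
\frac{17BM}{\sqrt{Nh}}\le18B^2e^{-B}=e^{-B'}.
\]
The intersection therefore has mass at most $e^{-(|\cJ|-1)B'}$.

Apply \eqref{e:com} conditionally on $\cF_k$. The probability that $\mathcal A$ holds, that $\bX$ lies in all the slabs, and that $\Lambda_k\le(|\cJ|-1)B'-r$ is at most $e^{-r}$. There are at most $3Nr2^r$ choices of $(\cJ,k,z)$, and $3Nr2^re^{-r}\to0$. Under \eqref{e:reg}, any violation of \eqref{e:claim} produces one of these events. This proves the claim.

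\paragraph{Combining the two costs}
Assume \eqref{e:many}, \eqref{e:reg} and \eqref{e:claim}. Together they have probability at least $1-B^{-1/2}-o(1)$.

From the values $S_j$ of the good indices, select $x_1<x_2<\cdots$ greedily. Let $x_1$ be the smallest value, and let $x_{i+1}$ be the smallest value that is at least $x_i+h$. Assign each good $j$ to the point $x_i$ with $x_i\le S_j<x_i+h$. The values $x_1,\dots,x_{i-1},S_j$ are then at least $h$ apart, so \eqref{e:claim} gives
\[
\Lambda_j\ge(i-1)B'-r .
\]

Split the indices into $Q$ consecutive blocks of equal size. By \eqref{e:many}, a fraction at least $1-Q/\sqrt B$ of each block is good. Let $n_q\ge1$ be the number of selected points to which good indices of block $q$ are assigned. By \eqref{e:goodj}, these points lie within $\cO(1/L)$ of $[(q-1)V/Q,qV/Q]$. Selected points are at least $h$ apart, so only $\cO(1)$ of them lie within $\cO(1/L)$ of the endpoints of these intervals. Hence every good $j$ in block $q$ satisfies
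\begin{equation}\label{e:cost1}
\Lambda_j\ge B'\sum_{q'<q}n_{q'}-r-\cO(1).
\end{equation}

Next, let $G_q$ be the union of the intervals $[s_j,s_j+h)$ over the good $j$ in block $q$. Its measure is $|G_q|\ge(1-Q/\sqrt B)V/Q$. For each $u>0$, the set of reals within distance $u$ of $n_q$ given points has measure at most $2n_qu$. So the mean squared distance from $G_q$ to those points is at least $|G_q|^2/(12n_q^2)$. On $[s_j,s_j+h)$, the distance to the point assigned to $j$ is at most $|S_j-s_j|+2h$. By the Cauchy-Schwarz inequality,
\[
(|S_j-s_j|+2h)^2\le(1+B^{-1/2})\big((S_j-s_j)^2+4\sqrt B\,h^2\big).
\]
With \eqref{e:scales}, this shows that the average of $N(S_j-s_j)^2/4$ over the good $j$ in block $q$ is at least
\begin{equation}\label{e:cost2}
\frac{(1-Q/\sqrt B)^2}{1+B^{-1/2}}\cdot\frac{NV^2}{48Q^2n_q^2}-\frac M{\sqrt B}.
\end{equation}

Let $\overline\Gamma_q$ be the average of $\Gamma_j^+$ over all of block $q$. Combining \eqref{e:miss}, \eqref{e:cost1} and \eqref{e:cost2}, for large $N$,
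\begin{equation}\label{e:block}
\overline\Gamma_q\ge\vartheta\Big(B\sum_{q'<q}n_{q'}+\frac{NV^2}{48Q^2n_q^2}\Big)-\frac{3M}{\sqrt B}.
\end{equation}
Here $\vartheta>0$ depends only on $V$ and $Q$, and $\vartheta\to1$ as $V\to0$ with $Q$ fixed.

Put $W_q=(1-q/Q)^{1/3}$, and average \eqref{e:block} with the weights $W_{q-1}-W_q$, which sum to $1$. Since $W_{q-1}^3-W_q^3=1/Q$, each weight is at least $1/(3QW_{q-1}^2)$. The weighted sum of the brackets in \eqref{e:block} is thus at least
\[
\sum_{q=1}^Q\Big(BW_qn_q+\frac{NV^2}{144Q^3W_{q-1}^2n_q^2}\Big)\ge\Big(\frac3{64}\Big)^{1/3}M\,\Xi_Q,\qquad\Xi_Q=\frac1Q\sum_{q=1}^Q\Big(\frac{W_q}{W_{q-1}}\Big)^{2/3}.
\]
The last step uses $xu+y/u^2\ge3(x^2y/4)^{1/3}$ for $x,y\ge0$ and $u>0$. Note that $\Xi_Q=\frac1Q\sum_{i=1}^Q(1-1/i)^{2/9}\to1$ as $Q\to\infty$.

The weighted average of the $\overline\Gamma_q$ is always nonnegative, and by \eqref{e:gamma} its mean is at most $\rho+1$. We conclude that
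\[
\rho+1\ge\big(1-B^{-1/2}-o(1)\big)\Big(\vartheta\,\Xi_Q\Big(\frac3{64}\Big)^{1/3}-\frac3{\sqrt B}\Big)M .
\]
Finally, $(3/64)^{1/3}M=(3/256)^{1/3}(V\log(1/V))^{2/3}N^{1/3}$. Let $N\to\infty$. Choosing $Q$ large and then $V_0$ small proves the first assertion.

For the second assertion, take the $V_0$ that corresponds to $\eta=1/2$. If $V>V_0$, restrict the code to a subinterval of $\cI$ whose parameter is $V_0$. This gives the lower bound $F(V_0)/2$, which suffices because $F$ is bounded on $(0,1)$. \qed

\subsection{Proof for Proposition \ref{p:known}}
Use the design with $r=1$, $\ell=b=1$, $\tau_1=1-1/\sigma_z^2$ and $p_1=1/(2\sigma_z^2)$. Change the output of Algorithm \ref{algo2} to $\by+\tau_1(\bu_1-\by)$. Lemmas \ref{l:cover} and \ref{l:pack} and the bounds \eqref{e:crude} still hold.

Under the planted law, \eqref{e:vhat} shows that $\bE\hat v_1\le\sigma_z^2$, and that $0\le\hat v_1\le2\sigma_z^2$ except with negligible probability. So, except with negligible probability, $\bU_1$ is accepted by time $\frac N2\log(1+\tau_1\hat v_1)+\cO(A)$. Concavity of the logarithm gives $\bE K\log2\le\frac N2\log\sigma_z^2+\cO(A)$.

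By rotation invariance, $\bU_1-\bX$ has mean zero given $(\bX,\bY)$. The expected distortion is therefore at most $(1-\tau_1)^2N\sigma_z^2+\tau_1^2\varrho_1^2+o(1)=N+o(1)$. \qed

\end{document}
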